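# Exact Chi-Square Concentration Inequalities for Robust Mean Processes at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Median-of-Mean (MoM) methods give sub-Gaussian bounds for heavy-tailed data, but these bounds exceed the true Gaussian tail. We show that, in finite dimension and at high confidence, the loss can be removed. Consider $n$ i.i.d. vectors in $\mathbb R^d$ whose covariance is at most the identity. For $r$ larger than a fixed polynomial in $d$ and $n>18dr^2$, we construct a randomized confidence region that misses the mean with probability at most $\mathbb P(\chi_d^2>r^2)$. Its diameter is at most $2rn^{-1/2}(1-18dr^2/n)^{-1}$. Hence, at these levels and as $n\to\infty$, the minimax diameter and volume of a confidence region, and the minimax uniform error over a $d$-dimensional space of functions, have exactly their Gaussian values. The region need not be a ball. We also give a version for contaminated samples.

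**Keywords:** concentration inequality; mean process; heavy tails; minimax confidence region; Kac–Rice formula

**MSC:** 62G35; 62G15; 60E15

## 1. Introduction

Learning procedures usually estimate many expectations from one sample. When the data have heavy tails, a few observations can spoil the empirical means, and they are replaced by a robust *mean process* $f\mapsto\hat\mu(f)$. The basic question is how well the supremum of its error can concentrate when only variances are controlled. Gaussian data give a lower bound, so one wants to know how much must be paid beyond it.

The classical tool is the MoM method of Ref. [1]. Ref. [2], our starting point, used binomial tails to sharpen its bound $\exp(-cnt^2/\sigma^2)$, and applied the result to suprema of MoM processes and to contaminated data. The constant there is below $0.1$, whereas the Gaussian value is $1/2$. For one mean, Ref. [3] reached the Gaussian exponent with a known variance bound; Ref. [4] reached it without this knowledge; Ref. [5] identified the minimax large-deviation exponent for general moment classes.

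For many means, Ref. [6] studied uniform MoM estimators up to constant factors; Ref. [7] estimated all unit linear functionals in $\mathbb R^d$ with error $(\sqrt d+\sqrt{2\log(1/\delta)})/\sqrt n$ when the second moment matrix is at most the identity; Ref. [8] improved the leading constant for point estimators; Ref. [9] gave explicit finite-sample multipliers, and reports that the best multiplier tends to one when $d\ll\log(1/\delta)\ll n$. These results do not identify the minimax error at a fixed level $\delta$. Ref. [10] obtained valid confidence sets with the Gaussian limiting width, but that limit is taken at each fixed distribution.

We determine the minimax error at a fixed level, as $n\to\infty$, in every dimension $d$. We assume a known covariance bound and that $\log(1/\delta)$ exceeds a polynomial in $d$. The answer is the $\chi_d$ quantile itself. The reason is that, for a suitable statistic, every departure from normality lowers the exponential moment by more than it can raise the remaining factor in the tail probability.

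Several ingredients come from earlier work. Lemma 1(a) is a strict form of the influence-function inequality of Ref. [3], and Gaussian averaging over directions is the device of Ref. [7]. Ref. [11] used the empirical characteristic function for robust mean estimation. Ref. [12] recovered a missing tail factor by tilting. We also use the Kac–Rice method [13] and the smoothing technique of Edgeworth expansions [14].

Section 2 contains the construction and the main inequality. Section 3 derives the minimax results and an application at conventional confidence levels. Section 4 treats outliers.

## 2. Chi-Square Concentration without Outliers

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, with law $P$, mean $\mu$ and covariance $\Sigma_P$. Let $\mathcal P$ be the class of laws with $\Sigma_P\preceq I$. A known bound $\Sigma_P\preceq\Sigma$, with $\Sigma$ positive definite, reduces to this case through the map $\Sigma^{-1/2}$.

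Write $\bar F(r)=\mathbb P(\chi^2_d>r^2)$. Let $\mathbb S$ be the unit sphere with its surface measure (counting measure if $d=1$). Given $r$, put
$$\tau=r/\sqrt n,\qquad \varepsilon=1/(100d),\qquad k=\lfloor\varepsilon n\rfloor,\qquad \psi(v,y)=e^{-|y|^2/(2r^2)}\sin(v\cdot y).$$
For a candidate mean $\theta$, define
$$T_\theta(v)=\sum_{i=1}^n\psi\big(v,\tau(X_i-\theta)\big),\qquad N_\theta=\sum_{i=1}^n\min\big(\tau^2|X_i-\theta|^2,1\big).$$

A small noise with a data-driven scale removes lattice effects. Let $D_j=\tau(X_{2j}-X_{2j-1})$. Let $b$ be the least $\beta\in[0,1]$ such that
$$\frac1k\sum_{j=1}^k|D_j|^2\mathbf 1\{|D_j|\le\beta\}\ge2\tau^2(d-2\varepsilon),$$
and let $b=1$ if there is none. Let $\xi\in\mathbb R^d$ be independent of the data, with i.i.d. coordinates of density proportional to $t^{-4}\sin^4(\varepsilon t/(4\sqrt d))$. It is symmetric, $\mathbb E|\xi|^2$ is of order $d^4$, and its characteristic function vanishes for $|u|\ge\varepsilon$. Set $\eta=b\xi\,\mathbf 1\{|b\xi|\le1\}$ and
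$$\mathcal C=\Big\{\theta:\ N_\theta\le3dr^2,\quad \max_{v\in\mathbb S}\big(T_\theta(v)+v\cdot\eta\big)\le r^2\Big\}.$$
This set is compact and may be empty.

**Theorem 1.** *There is an absolute constant $A$ such that the following hold whenever $d\ge1$, $r\ge Ad^A$ and $n>18dr^2$.*

*(i) For every sample and every $\xi$,*
$$\operatorname{diam}\mathcal C\le2t_n(r),\qquad t_n(r):=\frac r{\sqrt n}\Big(1-\frac{18dr^2}n\Big)^{-1}.$$

*(ii) For every $P\in\mathcal P$,*
$$\mathbb P(\mu\notin\mathcal C)\le\mathbb P(\chi_d^2>r^2).$$

The bound in (ii) has no prefactor and no remainder, and it needs no moment beyond the second. The proof uses five lemmas.

Below, $C,c>0$ are absolute constants. The symbol $C_d$ denotes a quantity bounded by $Cd^C$, and $O_d(a)$ denotes a term of norm at most $C_da$. We enlarge $A$ finitely many times, so that $r\ge C_d$ whenever this is needed. Put $Y_i=\tau(X_i-\mu)$ and $T=T_\mu$, and let $Y,Y'$ be independent copies of $Y_1$. With $\lambda(y)=\min(|y|^4,|y|^2)$, we measure the departure from standard normality by
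$$\Gamma(v)=r^2\,v\cdot(I-\Sigma_P)v+n\mathbb E\lambda(v\cdot Y),\qquad \Gamma=r^2\operatorname{tr}(I-\Sigma_P)+n\mathbb E\lambda(Y).$$

**Lemma 1.** *There is an absolute $c_0>0$ such that:*

*(a) $n\mathbb E(e^{\sin(v\cdot Y)}-1)\le r^2|v|^2/2-c_0\Gamma(v)$ for all $v\in\mathbb R^d$;*

*(b) $n\tau^4/6\le\Gamma\le dr^2$;*

*(c) the average $G$ of $e^{-c_0\Gamma(v)/32}$ over $\mathbb S$ satisfies $G\le Cd\,\Gamma^{-1/4}$ and $G\le1-c\min(1,\Gamma/d^4)$.*

**Proof.** (a) Let $q(x)=1+x+x^2/2$. The derivative of $\log q(x)-\sin x$ is $1-\cos x-x^2/(2q(x))$. It is negative on $(-2,0)$, where $q<1$. It is positive on $(0,2]$, where $(1-x^2/12)q>1$. On $[-\pi,-2)$ we have $q>1\ge e^{\sin x}$, and outside $[-\pi,2]$ we have $q>e$. Thus $e^{\sin x}<q(x)$ for $x\ne0$.

The ratio $(q(x)-e^{\sin x})/\lambda(x)$ tends to $1/8$ at zero and to $1/2$ at infinity. Hence $e^{\sin x}\le q(x)-c_0\lambda(x)$ for some $c_0\in(0,1/8]$. Taking expectations gives (a).

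(b) The upper bound follows from $\lambda(y)\le|y|^2$. If $\operatorname{tr}\Sigma_P<1/2$, then $\Gamma\ge r^2/2\ge n\tau^4/2$. Otherwise, apply Jensen's inequality to $\lambda(Y)\ge|Y|^4/(1+|Y|^2)$, which is convex and increasing in $|Y|^2$.

(c) For unit $v$ we have $\lambda(v\cdot y)\ge(v\cdot y/|y|)^4\lambda(y)$. Together with the spectral decomposition of $I-\Sigma_P$, this gives $\Gamma(v)\ge\Gamma\int(v\cdot u)^4\nu(du)$ for a probability measure $\nu$ on $\mathbb S$. If $v_*$ is a top unit eigenvector of $\int uu^\top\nu(du)$, Jensen's inequality gives
$$\Gamma(v)\ge\Gamma\,(v\cdot v_*)^4/d^2.$$
For uniform $v$, the event $|v\cdot v_*|\le s$ has probability at most $Cs\sqrt d$, and the event $|v\cdot v_*|\ge1/(2\sqrt d)$ has probability at least $c$. Both bounds follow. □

The next lemma handles the laws that are far from normal. Let $\mathcal E=\{\max_{\mathbb S}T>r^2-1\}$. Under $\mathbb Q_v$, let the $Y_i$ be i.i.d. with density proportional to $e^{\sin(v\cdot y)}$ relative to their original law. No change of measure below affects $\xi$.

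**Lemma 2.** *We have $\mathbb P(\mathcal E)\le Cd^2\,\Gamma^{-1/4}\bar F(r)$. Moreover, for every event $B$,*
$$\mathbb P(\mathcal E\cap B)\le Cr\bar F(r)\sup_{v\in\mathbb R^d}\frac{\mathbb Q_v(B)}{1+|v|^2}.$$

**Proof.** Define
$$Z(v)=\sum_i\sin(v\cdot Y_i)-\frac{r^2}2(1+|v|^2)-r\big||v|-1\big|+6.$$
Suppose that $T(v_0)>r^2-1$ for a unit vector $v_0$, and put $v=v_0+g/r$ with $g\sim N(0,I)$. Then $\mathbb E_g\sin(v\cdot y)=\psi(v_0,y)$. Also $r\mathbb E_g||v|-1|\le r\mathbb E_g||v|^2-1|\le2+d/r\le3$. Hence $\mathbb E_gZ(v)\ge2-d/2$.

Let $f(z)$ equal $0$ for $z\le-d$, $e^z$ for $-d<z\le0$, and $1+z$ for $z>0$. In each of these three cases,
$$p(z-\log p)\le f(z)+p\big(\log(1/p)-d\big)_+\qquad(0<p\le1).$$
Take $p=e^{-|g|^2/2}$ and $z=Z(v)$, and integrate against $(2\pi)^{-d/2}dg$. The left side gives at least $2$. The last term gives $\mathbb E(|g|^2/2-d)_+\le1/4$, because $|g|^2/2$ has mean and variance $d/2$. Therefore
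$$\mathbf 1_{\mathcal E}\le\Big(\frac{r^2}{2\pi}\Big)^{d/2}\int_{\mathbb R^d}f(Z(v))\,dv.$$
Polar coordinates and Mills' inequality give
$$|\mathbb S|(2\pi)^{-d/2}r^{d-2}e^{-r^2/2}\le2\bar F(r).\tag{1}$$
Changing measure to $\mathbb Q_v$ and using Lemma 1(a), we obtain
$$\mathbb P(\mathcal E\cap B)\le\frac{Cr^2\bar F(r)}{|\mathbb S|}\int e^{-r||v|-1|-c_0\Gamma(v)}\,\mathbb E_{\mathbb Q_v}\big[f(Z(v))e^{-Z(v)}\mathbf 1_B\big]\,dv.\tag{2}$$
Now $f(z)e^{-z}\le1$ and $\int(1+|v|^2)e^{-r||v|-1|}dv\le C|\mathbb S|/r$. This proves the second assertion.

For the first, take $B$ to be the sure event. By Lemma 1(b), the set $|v|<1/2$ contributes at most $Cr^2e^{-r/2}\bar F(r)\le Cd\,\Gamma^{-1/4}\bar F(r)$ to (2).

Let $|v|\ge1/2$ and $\Gamma(v)\le r$. Since $(x-\sin x)^2\le C\lambda(x)$, the standard deviation of $Z(v)$ under $\mathbb P$ is at least $\sqrt{r^2/4-r}-C\sqrt r\ge cr$. The tilted density is at least $e^{-2}$, so a bound $cr$ also holds under $\mathbb Q_v$. The summands are bounded, so by the Berry–Esseen theorem $Z(v)$ lies in any unit interval with $\mathbb Q_v$-probability at most $C/r$. The expectation in (2) is then at most $Cd/r$.

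If instead $\Gamma(v)>r$, then $e^{-c_0\Gamma(v)/2}\le C/r$. In both cases $\Gamma(v)\ge\Gamma(v/|v|)/16$. So the set $|v|\ge1/2$ contributes at most $CdG\bar F(r)$, and Lemma 1(c) completes the proof. □

Fix $\Gamma_0=Cd^8\ge d^4$ so large that $\Gamma>\Gamma_0$ implies $\mathbb P(\mathcal E)\le\bar F(r)/2$. **In Lemmas 3–5 we assume $\Gamma\le\Gamma_0$.** Then $\tau^2\le6\Gamma/r^2\le C_d/r^2$. In this range the gain from Lemma 1 may be arbitrarily small, so every error term must be proportional to $\Gamma$.

Let $D=Y-Y'$ and $V(\beta)=\mathbb E[|D|^2;|D|\le\beta]$. Since $\mathbb E\lambda(D)\le32\Gamma/n$,
$$V(\beta)\ge2\tau^2d-34\Gamma/(n\beta^2)\qquad(0<\beta\le1).$$
Put $b_1^2=17\Gamma/(\varepsilon r^2)\le1$, so that $V(b_1)\ge2\tau^2(d-\varepsilon)$. Let $b_0\in(0,b_1]$ be the least $\beta$ with $V(\beta)\ge2\tau^2(d-3\varepsilon)$, and let $\mathcal B=\{b_0\le b\le b_1\}$.

**Lemma 3.** *Under $\mathbb Q$, let the $Y_i$ be i.i.d. with a density $\rho\le C$ such that $\mathbb E(\rho(Y)-1)^2\le L^2\tau^2$. Then $\mathbb Q(\mathcal B^c)\le C_d(1+L^2)\Gamma/r^2$.*

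**Proof.** Consider the averages over $j\le k$ of $|D_j|^2\mathbf 1\{|D_j|<b_0\}$ and of $|D_j|^2\mathbf 1\{|D_j|\le b_1\}$. On $\mathcal B^c$, one of them differs from its $\mathbb P$-mean by at least $2\varepsilon\tau^2$. The square of each summand is at most $\lambda(D_j)$. Under $\mathbb Q$, each average therefore has variance at most $C\Gamma/(nk)$. By Cauchy–Schwarz, its mean differs from the $\mathbb P$-mean by at most $CL\tau\sqrt{\Gamma/n}$. Apply Markov's inequality to the squared deviation. □

For $v\in\mathbb S$, write $x=v\cdot y$ and $y_\perp=y-xv$. The gradient and the Laplacian at $v$ of the homogeneous function $u\mapsto|u|\psi(u/|u|,y)$ are
$$w(y)=e^{-|y|^2/(2r^2)}\big(v\sin x+y_\perp\cos x\big),$$
$$h(y)=e^{-|y|^2/(2r^2)}\big((d-1)(\sin x-x\cos x)-|y_\perp|^2\sin x\big).$$
They satisfy $|w|\le|y|$ and $|h|\le\min(3r^2,Cd|y|^2)$. For $t\ge r^2$, put
$$\omega(y)=e^{\psi(v,y)-h(y)/t},\qquad M=\mathbb E\omega(Y),\qquad W=\sum_iw(Y_i).$$
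From now on, $\mathbb Q$ denotes the law under which the $Y_i$ are i.i.d. with density $\omega/M$. All these objects depend on $v$, and $\omega,M,\mathbb Q$ also depend on $t$. Let $\kappa_b$ be the density of $b\xi$ for fixed $b$, and define
$$K_b(y)=\kappa_b(y)\big(1+v\cdot y+(v\cdot y)^2\big)\ge0,\qquad J=\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal B}K_b(tv-W)\big].$$

**Lemma 4.** *Let $\mathcal R=\{\max_{\mathbb S}(T(v)+v\cdot\eta)>r^2\}\cap\mathcal B\cap\{|b\xi|\le1\}$. Then*
$$\mathbb P(\mathcal R)\le\int_{\mathbb S}\int_{r^2}^\infty t^{d-1}e^{-t}M^nJ\,dt\,dv.$$

**Proof.** Fix the data and extend $T$ homogeneously of degree one. At $v\in\mathbb S$ its gradient is $W$. Its Hessian $H$ annihilates $v$ and has trace $\sum_ih(Y_i)$.

Suppose the maximum in $\mathcal R$ equals $t$ and is attained at $v$. Then $u\mapsto t|u|-T(u)-u\cdot\eta$ is nonnegative and vanishes at $v$. Hence $\eta=\Phi(v,t):=tv-W$, and $tI-H\succeq0$ on $v^\perp$. Wherever the latter holds, the Jacobian of $\Phi$ satisfies
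$$0\le\det\nolimits_{v^\perp}(tI-H)\le t^{d-1}e^{-\operatorname{tr}H/t}.$$
The area formula and Tonelli's theorem give
$$\mathbb P(\mathcal R)\le\int_{\mathbb S}\int_{r^2}^\infty t^{d-1}\,\mathbb E\Big[e^{-\sum_ih(Y_i)/t}\,\mathbf 1_{\mathcal B}\,\kappa_b(\Phi)\mathbf 1\{|\Phi|\le1\}\Big]dt\,dv.$$
Passing to $\mathbb Q$ replaces the exponential by $M^ne^{-T(v)}$. Finally, $T(v)=v\cdot W=t-v\cdot\Phi$, and $e^a\le1+a+a^2$ for $|a|\le1$. □

**Lemma 5.** *Let $\phi$ be the $N(0,r^2I)$ density and $s=t-r^2\ge0$. There are functions $\ell_1,\ell_2$ of $(v,t)$, both odd in $v$, such that*
$$M^n\le e^{r^2/2-c_0\Gamma(v)}\big(1+\ell_1+C_d\Gamma/r^2\big),\qquad|\ell_1|\le C_d\sqrt\Gamma/r,$$
$$J\le\phi(sv)+\ell_2+C_d\Gamma e^{s/2}\phi(0)/r,\qquad|\ell_2|\le C_d\sqrt\Gamma\,(1+s)\phi(0)/r.$$

**Proof.** *Step 1: moments.* We have $e^{-4}\le\omega\le e^4$, $|\omega-1|\le C|y|$ and $|\omega-1-x|\le C|y|^2$. Thus $M=1+O_d(\tau^2)$, and Lemma 3 applies to $\mathbb Q$ with $L\le C_d$.

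Write $\iota=\mathbf 1\{|y|\le1\}$. Taylor expansion for $|y|\le1$, and the bounds on $w,h,\omega$ for $|y|>1$, give
$$\omega=e^{\sin x}+r^{-2}p_1\iota+O_d(\lambda(y)/r^2),\qquad w\omega=y+xy+p_2\iota+O_d(\lambda(y)),$$
$$w^{\otimes2}\omega=y^{\otimes2}(1+x\iota)+O_d(\lambda(y)),\qquad w^{\otimes3}\omega\iota=y^{\otimes3}\iota+O_d(\lambda(y)),$$
where
$$p_1=-\frac{x|y|^2}2-\frac{r^2}t\Big(\frac{(d-1)x^3}3-x|y_\perp|^2\Big),\qquad p_2=\frac{x^3v}3-\frac{|y|^2y}{2r^2}.$$
Both are cubic in $y$. The first is odd in $v$ and the second is even. By Cauchy–Schwarz, $n\mathbb E[|Y|^3\iota]\le r\sqrt{d\Gamma}$. The bound on $M^n$ now follows from $M^n\le e^{n(M-1)}$ and Lemma 1(a), with $\ell_1=r^{-2}n\mathbb E[p_1\iota]$.

Put $a=n\mathbb E[p_2\iota]$ and $S=n\mathbb E[Y^{\otimes3}\iota]$. Both are $O_d(r\sqrt\Gamma)$. Using $r^2\tau^2\le6\Gamma$ and $r^2\|I-\Sigma_P\|\le\Gamma$, we find
$$m:=\mathbb E_{\mathbb Q}W=r^2v+a+O_d(\Gamma).\tag{3}$$
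For $\zeta=w(Y)-m/n$, the same expansions give
$$n\mathbb E_{\mathbb Q}\zeta^{\otimes2}=r^2I+S(v,\cdot,\cdot)+O_d(\Gamma),\qquad n\mathbb E_{\mathbb Q}[\zeta^{\otimes3}\iota]=S+O_d(\Gamma),$$
$$n\mathbb E_{\mathbb Q}\big[|\zeta|^4\iota+|\zeta|^2(1-\iota)\big]=O_d(\Gamma).$$
Let $\varphi(u)=\mathbb E_{\mathbb Q}e^{iu\cdot\zeta}$ and $\varphi_0(u)=e^{-\tau^2|u|^2/2}$. Expand $e^{iu\cdot\zeta}$ to third order where $\iota=1$ and to second order elsewhere. This yields
$$n(\varphi-\varphi_0)=\Pi_v(u)+O_d\big(\Gamma(|u|^2+|u|^4)\big),\qquad\Pi_v(u)=-\tfrac12S(v,u,u)-\tfrac i6S(u,u,u).\tag{4}$$

*Step 2: decay of $\varphi$.* Let $|u|\le\varepsilon/b_0$. The matrix $\mathbb E[DD^\top;|D|\le b_0]$ is at most $2\tau^2I$ and has trace at least $2\tau^2(d-3\varepsilon)$. It is therefore at least $2\tau^2(1-3\varepsilon)I$.

Take $s_0=c\varepsilon$ with $c$ small. On the ball $|y|\le s_0$ we have $\|\nabla_y w-I\|\le\varepsilon^2$ and $\omega/M\ge1-\varepsilon$. Put
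$$\mathcal A=\{|D|\le b_0,\ |Y|\le s_0,\ |Y'|\le s_0\},\qquad\alpha=u\cdot(w(Y)-w(Y')).$$
On $\mathcal A$ we have $|\alpha|\le2\varepsilon$ and $\alpha^2\ge(u\cdot D)^2-2\varepsilon^2|u|^2|D|^2$. Also $\mathbb P(|Y|>s_0)\le\Gamma/(ns_0^4)\le\varepsilon\tau^2$. It follows that $\mathbb E[\alpha^2;\mathcal A]\ge2\tau^2(1-5\varepsilon)|u|^2$. Hence
$$1-|\varphi(u)|^2=\mathbb E_{\mathbb Q}(1-\cos\alpha)\ge\tfrac12(1-\varepsilon)^3\,\mathbb E[\alpha^2;\mathcal A]\ge(1-8\varepsilon)\tau^2|u|^2,$$
and so
$$\max(|\varphi|,\varphi_0)^{n-2k}\le\gamma(u):=e^{-(1-10\varepsilon)r^2|u|^2/2}\qquad(|u|\le\varepsilon/b_0).\tag{5}$$
Since $(1-10\varepsilon)^{-d/2}\le C$,
$$(2\pi)^{-d}\int|u|^j\gamma(u)\,du\le C_dr^{-j}\phi(0)\qquad(0\le j\le8).\tag{6}$$

*Step 3: Fourier inversion.* The transform $\hat K_b(u)=\int e^{iu\cdot y}K_b(y)dy$ vanishes for $|u|\ge\varepsilon/b$. By the symmetry of $\xi$, we have $|\hat K_b(u)-1|\le C_db^2(1+|u|^2)$. Lemma 3 gives
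$$\mathbb E_{\mathbb Q}|\mathbf 1_{\mathcal B}\hat K_b(u)-1|\le C_d\Gamma r^{-2}(1+|u|^2).$$
The scale $b$ depends only on the first $2k$ observations, and the others contribute the factor $\varphi^{n-2k}$. With $z=tv-m$, Fourier inversion, (5) and (6) therefore give
$$J=(2\pi)^{-d}\int_{|u|\le\varepsilon/b_0}e^{-iu\cdot z}\varphi(u)^n\,du+O_d\big(\Gamma\phi(0)/r^2\big).$$

On this domain, (5) implies $|\varphi^n-\varphi_0^n-n\varphi_0^{n-1}(\varphi-\varphi_0)|\le n^2|\varphi-\varphi_0|^2\gamma$. Also $0\le\varphi_0^{n-1}-\varphi_0^n\le\tau^2|u|^2\gamma$. By (4),
$$\varphi^n=\varphi_0^n(1+\Pi_v)+O_d\Big(\Gamma\big(|u|^2+r^2|u|^4+r^2|u|^8\big)\gamma(u)\Big).$$
By (6), the remainder contributes $O_d(\Gamma\phi(0)/r^2)$ to $J$. Extending the integral of the main term to $\mathbb R^d$ costs no more, because $\mathbf 1\{|u|>\varepsilon/b_0\}\le b_1^2|u|^2/\varepsilon^2$. Thus
$$J=\phi(z)+\Psi_v(z)+O_d\big(\Gamma\phi(0)/r^2\big),$$
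where $\Psi_v$ is the inverse transform of $\Pi_v\varphi_0^n$. This function is real, and
$$\Psi_{-v}(-z)=-\Psi_v(z),\qquad|\Psi_v|\le C_d\sqrt\Gamma\,\phi(0)/r,\qquad|\nabla\Psi_v|\le C_d\sqrt\Gamma\,\phi(0)/r^2.$$

By (3), $z=sv-\Delta$ with $\Delta=a+O_d(\Gamma)$ and $|\Delta|\le C_dr\sqrt\Gamma\le r^2/4$. Hence $\Psi_v(z)=\Psi_v(sv)+O_d(\Gamma\phi(0)/r)$. Using $e^y\le1+y+y^2e^{|y|}$, we also get
$$\phi(z)\le\phi(sv)e^{s\,v\cdot\Delta/r^2}\le\phi(sv)\big(1+s\,v\cdot a/r^2\big)+C_d\Gamma e^{s/2}\phi(0)/r^2.$$
The function $\ell_2=\Psi_v(sv)+\phi(sv)\,s\,v\cdot a/r^2$ has the required properties. □

The main inequality now follows.

**Proof of Theorem 1.** (i) Take distinct $\theta,\theta'\in\mathcal C$, and let $v=(\theta'-\theta)/|\theta'-\theta|$. Add the constraints for $(\theta,v)$ and $(\theta',-v)$. The noise cancels and $\psi$ is odd in $v$, so $T_\theta(v)-T_{\theta'}(v)\le2r^2$.

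The derivative of $\psi(v,y)$ with respect to $y$ in the direction $v$ is
$$e^{-|y|^2/(2r^2)}\big(\cos x-r^{-2}x\sin x\big)\ge1-3\min(|y|^2,1).$$
On a segment, $|y|$ is largest at an endpoint. Therefore
$$T_\theta(v)-T_{\theta'}(v)\ge\tau|\theta'-\theta|\,(n-3N_\theta-3N_{\theta'}),\tag{7}$$
which proves (i).

(ii) First, $\mathbb Ee^{N_\mu}\le e^{(e-1)dr^2}$. After tilting by $e^{N_\mu}$, the variable $N_\mu$ has mean at most $edr^2$ and variance at most $e\Gamma$. Chebyshev's inequality under the tilted law gives
$$\mathbb P(N_\mu>3dr^2)\le e^{-(4-e)dr^2}\min(1,e\Gamma)\le C\min(1,\Gamma)\bar F(r)/r.\tag{8}$$
Since $|\eta|\le1$, a violation of the other constraint at $\mu$ implies $\mathcal E$. If $\Gamma>\Gamma_0$, then (8) and Lemma 2 finish the proof.

Let $\Gamma\le\Gamma_0$, and put $B=\mathcal B^c\cup\{b_1|\xi|>1\}$. Lemma 3 applies to $\mathbb Q_v$ with $L=C|v|$, and $\mathbb P(b_1|\xi|>1)\le C_d\Gamma/r^2$. By Lemma 2,
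$$\mathbb P(\mathcal E\cap B)\le C_d\Gamma\bar F(r)/r.\tag{9}$$

It remains to bound $\mathbb P(\mathcal R)$. Multiplying the two estimates of Lemma 5 gives
$$M^nJ\le e^{r^2/2-c_0\Gamma(v)}\Big[\phi(sv)+\big(\ell_1\phi(sv)+\ell_2\big)+C_d\Gamma e^{s/2}\phi(0)/r\Big].$$
Insert this into Lemma 4. Since $e^{r^2/2-t}\phi(sv)=\phi(tv)$, the first term contributes $\bar F(r)$ times the average of $e^{-c_0\Gamma(v)}$, which is at most $G\bar F(r)$. The second term integrates to zero, because it is odd in $v$ while $\Gamma(v)$ is even. The third contributes at most $C_d\Gamma\bar F(r)/r$, by (1) and $t^{d-1}\le r^{2d-2}e^{s/4}$.

Lemma 1(c) gives $G\le1-c\Gamma/\Gamma_0$. Adding (8) and (9),
$$\mathbb P(\mu\notin\mathcal C)\le\bar F(r)\Big(1-\frac{c\Gamma}{\Gamma_0}+\frac{C_d\Gamma}r\Big).$$
This is at most $\bar F(r)$ once $r\ge C_d\Gamma_0/c$, which holds for $r\ge Ad^A$ with $A$ large. □

**Remark 1.** *The sine corrects for skewness through the term $-\frac16\sum_i(v\cdot Y_i)^3$. For $d\ge2$ this is generally not linear in $v$, so it cannot be produced by moving the centre of a ball. It is odd in $v$, however, so it moves opposite supporting hyperplanes together and leaves all widths unchanged. This is why $\mathcal C$ is allowed to be non-spherical.*

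## 3. Applications

We now deduce exact minimax results, and then a simultaneous bound at an arbitrary level. Throughout, $A$ is the constant of Theorem 1.

### 3.1. Exact Concentration for the Supremum of Variance-Dependent Mean Processes

Let $r_\delta$ satisfy $\bar F(r_\delta)=\delta$. Consider measurable, possibly randomized procedures that succeed with probability at least $1-\delta$ under every $P\in\mathcal P$. Define:

- $E_n$ as the infimum of all $t$ for which some process achieves $\sup_{v\in\mathbb S}|\hat\mu(v)-v\cdot\mu|\le t$;
- $H_n$ as the infimum of all $t$ for which some confidence region for $\mu$ always has diameter at most $2t$;
- $R_n$ as the infimum of all $t$ for which some confidence region for $\mu$ always has volume at most that of a ball of radius $t$.

**Theorem 2.** *If $r_\delta\ge Ad^A$ and $n>18dr_\delta^2$, then*
$$\frac{r_\delta}{\sqrt n}\le R_n\le H_n\le E_n\le\frac{r_\delta}{\sqrt n}\Big(1-\frac{18dr_\delta^2}n\Big)^{-1}.$$
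*In particular, for such fixed $d$ and $\delta$, all three quantities are asymptotic to $r_\delta/\sqrt n$.*

**Proof of Theorem 2.** Let $\hat\mu(v)$ be the midpoint of the smallest interval containing $\{v\cdot\theta:\theta\in\mathcal C\}$, and let it be zero if $\mathcal C$ is empty. Theorem 1 gives $E_n\le t_n(r_\delta)$.

Given a process with error $t$, consider the set of $\theta$ with $|\hat\mu(v)-v\cdot\theta|\le t$ on a countable dense subset of $\mathbb S$. It is a confidence region of diameter at most $2t$, so $H_n\le E_n$. The isodiametric inequality gives $R_n\le H_n$.

The remaining bound is the classical Gaussian one (see Ref. [15]). Take $P=N(\mu,I)$ with the prior $\mu\sim N(0,\varsigma^2I)$. The posterior is Gaussian with covariance $(n+\varsigma^{-2})^{-1}I$, and among sets of a given volume it gives the most mass to a ball about its mean. A region with at most the volume of a ball of radius $t$ thus has average error probability at least $\bar F(t\sqrt{n+\varsigma^{-2}})$. Letting $\varsigma\to\infty$ gives $t\sqrt n\ge r_\delta$. □

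**Corollary 1.** *Let $\mathcal F$ be a $d$-dimensional linear space of measurable functions, and let $\sigma^2(\cdot)$ be a known positive definite quadratic form on $\mathcal F$. If $r\ge Ad^A$ and $n>18dr^2$, there is a randomized mean process based on $n$ i.i.d. observations such that*
$$\mathbb P\Big(\sup_{f\in\mathcal F\setminus\{0\}}\frac{|\hat\mu(f)-Pf|}{\sigma(f)}>t_n(r)\Big)\le\mathbb P(\chi_d^2>r^2)$$
*for every law $P$ with $\operatorname{Var}_Pf\le\sigma^2(f)$ on $\mathcal F$.*

**Proof.** Apply the midpoint process to the vector of values of a $\sigma$-orthonormal basis of $\mathcal F$, and extend it homogeneously. □

### 3.2. Simultaneous Concentration at Conventional Levels

When many spaces are treated together, the restriction on $r$ holds at any overall level.

**Corollary 2.** *Let $\mathcal F_1,\dots,\mathcal F_K$ be $d$-dimensional spaces with variance bounds as in Corollary 1. Let $\delta\in(0,1)$, $K\ge1/\bar F(Ad^A)$, $r=r_{\delta/K}$ and $n>18dr^2$. Then, with probability at least $1-\delta$, the standardized error is at most $t_n(r)$ on all $K$ spaces at once.*

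**Proof.** Since $\bar F(r)\le1/K$, we have $r\ge Ad^A$. Apply Corollary 1 and the union bound. □

**Remark 2.** *For example, fix $d$ and consider all linear combinations of $d$ out of $p$ variables with a known covariance bound. For large $p$ and $n\gg\log p$, the Gaussian Scheffé–Bonferroni widths at the 95% level remain attainable, up to the factor $1+O(\log p/n)$, with only two moments.*

## 4. Concentration with Distribution-Free Outliers

Suppose now that an adversary inspects the sample and replaces at most $n_{\mathcal O}$ observations. Compute $T_\theta$ and $N_\theta$ from the contaminated sample, and define the non-randomized region
$$\mathcal C_{\mathcal O}=\Big\{\theta:\ N_\theta\le3dr^2+n_{\mathcal O},\quad\max_{v\in\mathbb S}T_\theta(v)\le r^2+2n_{\mathcal O}+1\Big\}.$$

**Theorem 3.** *Let $r\ge Ad^A$ and $n>18dr^2+6n_{\mathcal O}$, and let the clean sample be i.i.d. with law $P\in\mathcal P$. Then $\mathbb P(\mu\notin\mathcal C_{\mathcal O})\le\mathbb P(\chi_d^2>r^2)$, and*
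$$\operatorname{diam}\mathcal C_{\mathcal O}\le\frac2{\sqrt n}\Big(r+\frac{2n_{\mathcal O}+1}r\Big)\Big(1-\frac{18dr^2+6n_{\mathcal O}}n\Big)^{-1}.$$

**Proof of Theorem 3.** One replacement changes $N_\theta$ by at most $1$ and $T_\theta(v)$ by at most $2$. Since $|\eta|\le1$, the region $\mathcal C_{\mathcal O}$ contains the region $\mathcal C$ of the clean sample. Coverage follows from Theorem 1(ii). The diameter bound follows from (7), which holds for every sample. □

**Remark 3.** *The case $n_{\mathcal O}=0$ shows that dropping the randomization costs at most the change from $r$ to $r+1/r$. We do not claim that the dependence on $n_{\mathcal O}$ is exact.*

## 5. Conclusions

Under a known covariance bound, and when $\log(1/\delta)$ exceeds a polynomial in $d$, the Gaussian law is asymptotically least favourable for uniform mean estimation and for the diameter and volume of confidence regions. The chi-square tail bound holds at finite sample sizes, at the price of a factor $1+O(dr^2/n)$ in width.

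Several questions remain. We have not computed $A$, and Theorem 1 does not cover a single region at the 95% level. For $d\ge2$ the process $\hat\mu(v)$ need not be linear in $v$, so we do not show that a point estimator attains the same tail in Euclidean norm. Unknown covariance bounds, infinite-dimensional classes and efficient computation are also not treated here.
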